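# How Many Bits Does a Rotation Tree Need for Its Layout? Sharp Thresholds for Two-Bit Mean Flattening

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal Rotation Quantization (TRQ) flattens the mean of a KV-cache block with a balanced tree of two-bit planar rotations on $d=2^S$ channels. The angles adapt to each block, but the layout, which assigns channels to leaves, is fixed offline. We let each block choose its layout from a shared menu, and ask how many bits this choice needs in order to flatten a fraction $\gamma$ of the squared norm of every possible mean. For fixed $\gamma>0$ and large $d$, there are two sharp thresholds. Below $\kappa=6\sqrt2-8\approx0.485$, the answer is $\log_2\log_2d+O_\gamma(1)$ bits. Above $\kappa$, and up to $\kappa_\star=108\sqrt2-152\approx0.735$, it is $\Theta_\gamma(d)$ bits. Above $\kappa_\star$, no menu suffices. We also show that a uniformly random layout flattens at least a fraction $\kappa$ of any mean in expectation, in every dimension $d=2^S$. Finally, the best worst-case fraction with $k$ layouts is $d^{-\Theta(1/k)}$, up to constant factors.

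## 1. Introduction

Orthogonal transforms are a standard preprocessing step for low-bit quantization [2]. Lucas, Prastakos, and Mazumder [1] recently made them adaptive for the KV-caches of video diffusion transformers. Their method, TRQ, gathers a block's temporal mean into one coordinate using $d-1$ planar rotations with four possible angles each. A Hadamard transform turns that coordinate into a constant vector, which an asymmetric quantizer represents through its offset.

They prove that greedy angles are optimal once the layout is given. This leaves open how good that optimum is. A single rotation retains at least $85\%$ of the squared norm, but the losses can compound across levels. For $d=128$, every layout has a mean of which it flattens only about $33\%$, and this fraction tends to zero as $d$ grows.

A natural remedy is to share $k$ layouts across blocks and let each block store the index of the best one. This costs $\log_2k$ bits and leaves the rotations unchanged. What do these bits buy? We find three regimes for large $d$.

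**(i) A few bits give a dimension-free guarantee.** To keep the worst-case fraction bounded away from zero, $\Theta(\log d)$ layouts are necessary and sufficient.

**(ii) The guarantee then stalls at $6\sqrt2-8$.** A menu of $O_\varepsilon(\log d)$ random layouts comes within $\varepsilon$ of this constant. No menu of size $2^{o(d)}$ exceeds it in the limit.

**(iii) Linearly many bits square the residual.** With $2d$ layout bits, the unflattened fraction drops from $1-\kappa$ to $(1-\kappa)^2=1-\kappa_\star$. Allowing all $d!$ layouts gives no further asymptotic gain.

These results concern the balanced four-angle tree and the mean-flatness objective of [1]. They also determine the best distribution-free guarantee for calibrating one layout offline (Corollary 2).

## 2. Related Work

**Rotations and permutations for quantization.** The closest work is TRQ [1], from which we take the tree, the objective, and the recursion (1) below. DuQuant [3] and PeRQ [4] calibrate permutations before block rotations, and OrbitQuant [5] uses a random permutation. Their analyses concern outliers or the distribution of coordinates after the rotation. PolarQuant [6] quantizes a tree of angles after random preconditioning. Our only preprocessing is a permutation, so the tree sees the original magnitudes.

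**Worst-case direction coding.** Zadeh and Constantinides [7] show that any fixed scalar alphabet, even with a free scale, has worst-case squared cosine $O(1/\log d)$. Permutations cannot help such a code, whereas they give the tree a constant guarantee. Optimizing a layout amounts to approximating a distribution by a dyadic one of bounded depth. This is related to geometric Huffman coding [8], which uses relative entropy, and to length-limited coding [9]. Our construction starts from standard Lagrangian allocation [10]. The new part is a rounding analysis that preserves the sharp constant.

**Permutation averages and families of trees.** Averages of norms over permutations were studied by Kwapień and Schütt [11]. Our $\log\log d$ cost parallels the optimal seed length of extractors [12], and families of permutations built from extractors have been used to spread the mass of vectors [13]. Our impossibility proof for small menus separates leaf sets in several trees at once, in the spirit of Snir and Yuster [14]. It does not need the trees to agree on a common subtree, as in [15]. To our knowledge, neither the two constants nor the dependence on menu size has been determined before.

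## 3. Preliminaries

### 3.1 Rotation trees and menus

Throughout, $d=2^S\ge2$ and $\|\cdot\|$ is the Euclidean norm. A *layout* $T$ is a bijection from the channels to the leaves of the balanced binary tree. Each internal node rotates its two inputs by an angle in $\{0,\pi/4,\pi/2,3\pi/4\}$ and forwards one output.

For a block mean $x\in\mathbb R^d$, place $|x_i|$ at the leaf of channel $i$ and combine siblings by

$$F(A,B)=\max\{A,\;B,\;(A+B)/\sqrt2\}.\tag{1}$$

Write $N_T(x)$ for the value at the root. Theorem 1 of [1] and its proof show that $N_T(x)$ is the largest attainable root magnitude and that greedy fitting attains it. After the Hadamard step, the squared distance of the mean from the constant vectors is

$$\mathcal J_T(x)=\|x\|^2-N_T(x)^2 .$$

We call $N_T(x)^2/\|x\|^2$ the *flattened fraction*. The best guarantee of a menu with $k$ entries is

$$\Gamma(d,k)=\max_{T_1,\dots,T_k}\ \min_{\|x\|=1}\ \max_{j\le k}N_{T_j}(x)^2 .$$

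We use the constants

$$\alpha=1+\sqrt2,\qquad \kappa=\frac{2\sqrt2}{\alpha^2}=6\sqrt2-8,\qquad \kappa_\star=\kappa(2-\kappa)=108\sqrt2-152 .$$

For $A\ge B$, the function $F(A,B)$ equals $A$ when $A\ge\alpha B$, and equals $(A+B)/\sqrt2$ when $A\le\alpha B$.

A single layout has $\Gamma(d,1)=\cos^{2S}(\pi/8)\approx d^{-0.228}$. The lower bound iterates the one-rotation estimate $F(A,B)^2\ge\cos^2(\pi/8)(A^2+B^2)$ of [1]. Equality holds for $(1,1/\alpha)^{\otimes S}$, written in leaf order.

### 3.2 Allocations and cells

An *allocation* sends unit mass down from the root. Each node passes its mass entirely to one child or divides it equally. Let $q_i$ be the mass reaching channel $i$. The coefficients in (1) are the square roots of these three splits, so induction gives

$$N_T(x)=\max_q\sum_i|x_i|\sqrt{q_i}.\tag{2}$$

Thus $N_T$ is a norm, it is nondecreasing in each $|x_i|$, and $\|x\|_\infty\le N_T(x)\le\|x\|$. These facts hold for binary trees of any shape.

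A *cell* is the leaf set of a subtree, and $x_I$ denotes $x$ with the entries outside $I$ set to zero. In the balanced tree, a cell has *width* $w(I)=|I|/d$. Using the third option in (1) at every node above a family of disjoint cells gives

$$N_T(x)\ge\sum_I\sqrt{w(I)}\,N_T(x_I).\tag{3}$$

In particular, $N_T(x)\ge\|x\|_1/\sqrt d$.

## 4. Method

### 4.1 Drawing the layout at random

We first show that shuffling the channels removes the dependence on depth.

**Theorem 1 (Random layout).** *For every $d=2^S$ and $x\in\mathbb R^d$, a uniformly random layout satisfies*

$$\mathbb E_T N_T(x)\ge\sqrt\kappa\,\|x\|.$$

*Consequently, $\mathbb E_T\mathcal J_T(x)\le(1-\kappa)\|x\|^2$.*

To see where the constant comes from, consider an evenly spread vector with root value $m$. Insert an entry $a=rm\sqrt\delta$ and let it take over a cell of width $\delta$. The root value rises by $(r-1)m\delta$. To first order, its square gains $2(r-1)/r^2$ per unit of added squared norm. Widths are powers of two, so $r$ can be adjusted only by factors of $\sqrt2$. The best efficiency that is always available is $\kappa$, because

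$$2(r-1)\ge\kappa r^2\quad\Longleftrightarrow\quad \alpha/\sqrt2\le r\le\alpha.\tag{4}$$

Appendix A.1 proves that this efficiency is achieved without assuming any even spreading.

### 4.2 Menus of layouts

Theorem 1 treats one mean at a time. A menu must serve all means at once.

**Theorem 2 (The plateau).** *Let $0<\varepsilon<1/2$.*

*(a) There is an absolute constant $C$ such that $\Gamma(d,k)\ge\kappa-\varepsilon$ whenever $k\ge C\varepsilon^{-5}\log(d/\varepsilon)$. Independent uniform layouts achieve this with probability at least $1/2$.*

*(b) There is $c_\varepsilon>0$ such that $\Gamma(d,k)\le\kappa+\varepsilon$ for all sufficiently large $d$ and all $k\le2^{c_\varepsilon d}$.*

The hard means in (b) have independent entries, with rare spikes at many well-separated scales. Each scale is absorbed at nearly the worst efficiency in (4), and any given layout is exponentially unlikely to do better. The proof is in Appendix A.2.

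The logarithmic menu size in (a) cannot be reduced.

**Theorem 3 (Small menus).** *For all $d=2^S$ and $k\ge1$,*

$$2^{-11}\,d^{-4/k}\le\Gamma(d,k)\le2\,d^{-1/(432k)}.$$

*The upper bound also holds for menus of binary trees with arbitrary shapes. It is witnessed by a vector with entries in $\{0,1\}$.*

The proof is in Appendix A.3.

### 4.3 Fitting the layout online

Passing the plateau requires exponentially many layouts, but a good one can be found without searching through them.

**Theorem 4 (Free layout).** *For every $d=2^S$, there is a menu of at most $4^d$ layouts with the following property. Given $x$, one can find in $O(d\log d)$ arithmetic operations a layout $T$ in the menu such that*

$$N_T(x)^2\ge\kappa_\star\|x\|^2,\qquad\text{equivalently}\qquad \mathcal J_T(x)\le(1-\kappa)^2\|x\|^2 .$$

*Moreover, $\Gamma(d,d!)\to\kappa_\star$ as $d\to\infty$.*

The proof is in Appendix A.4. For $d=128$, the guarantees compare as follows.

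| Layout | Extra bits per block | Guaranteed flattened fraction |
|---|---|---|
| Fixed | 0 | $0.330$ |
| Uniformly random, shared | 0 | $0.485$, in expectation |
| Fitted online | at most $256$ | $0.735$ |

### 4.4 Metadata and calibration

**Corollary 1 (Cost of a guarantee).** *Fix $\gamma>0$, and let $b(d,\gamma)$ be the least integer $b\ge0$ with $\Gamma(d,2^b)\ge\gamma$. For all sufficiently large $d=2^S$,*

$$b(d,\gamma)=\begin{cases}\log_2\log_2d+O_\gamma(1),&\gamma<\kappa,\\ \Theta_\gamma(d),&\kappa<\gamma\le\kappa_\star,\\ \infty,&\gamma>\kappa_\star.\end{cases}$$

The first case follows from Theorems 2(a) and 3. The others follow from Theorems 2(b) and 4.

**Corollary 2 (Offline calibration).** *For every distribution of nonzero means, some fixed layout has expected flattened fraction at least $\kappa$. For every $\varepsilon>0$ and all large $d$, there is a distribution for which no fixed layout exceeds $\kappa+\varepsilon$.*

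The first claim follows by averaging Theorem 1. The second is proved in Appendix A.2. Averaging the second claim over layouts shows that $\kappa$ is the best dimension-free constant in Theorem 1.

## 5. Conclusion and Limitations

For balanced four-angle trees, the worst-case value of layout metadata arrives in two stages. About $\log_2\log_2d$ bits secure any fraction below $6\sqrt2-8$. A larger fixed fraction takes linearly many bits, and the limit is $108\sqrt2-152$.

We ran no experiments. The bounds on $\mathcal J_T$ can be substituted into the reconstruction bound of [1, Corollary 1], but they do not predict video quality. They are also specific to this format, since unrestricted spherical codes do better at the same rate. The constants in Theorems 2 and 3 are too weak to be informative at $d=128$, and the small menus are not explicit. We leave open the cost at exactly $\gamma=\kappa$ and the leading constant in the linear regime.

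## Appendix

Signs do not affect $N_T$, so all vectors below are nonnegative. For a vector indexed by leaves, we write $N$ without a subscript.

### A.1 Proof of Theorem 1

We use a lower bound on $N$ that behaves well when an entry is inserted. Set $c=2-\sqrt2$. Partition the leaves into cells, and give each cell $I$ a score $v_I$ of one of two kinds:

- A *single* score is $z_i$ for some $i\in I$.
- A *double* score is $c(z_i+z_j)$, where $|I|\ge4$ and $i,j$ lie in different quarters of $I$ within the same half.

Let $M(z)$ be the maximum of $\sum_I\sqrt{w(I)}\,v_I$ over all scored partitions. Since $c<1/\sqrt2$, every score is at most $N(z_I)$, so (3) gives $M\le N$. Also, $M$ is monotone and $M(z)\ge\max\{\|z\|_\infty,\|z\|_1/\sqrt d\}$.

**Lemma 1 (Insertion).** *Let $z\in[0,a]^d$, and obtain $z^p$ by raising the entry at a uniformly random leaf $p$ to $a$. For every $\delta\in\{1,1/2,\dots,1/d\}$,*

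$$\mathbb E\,M(z^p)\ge(1-\delta)M(z)+a\sqrt\delta .$$

*Proof.* By scaling, take $a=1$. Fix an optimal scored partition for $z$. Its cells of width at most $\delta$ group into cells $J$ of width exactly $\delta$. Let $m_J$ be the contribution of such a group. If $p\in J$, replace the group by the cell $J$ with score $1$. This contributes $w(J)\sqrt\delta-\delta m_J$ to the expected gain.

Now take a cell $I$ of the partition with width $w>\delta$ and score $v$. Put $s=\sqrt{\delta/w}\le1/\sqrt2$. We show that, conditional on $p\in I$, changes inside $I$ give expected gain $g\sqrt w$ with

$$g\ge s-vs^2.\tag{5}$$

The cell then contributes at least $w\sqrt\delta-\delta v\sqrt w$ to the expected gain. Summing over all $I$ and $J$ proves the lemma. In the four cases below, contributions are measured in units of $\sqrt w$.

*Case 1: $v\le c$.* Change the score to $1$, so that $g=1-v$. Then $g-s+vs^2=(1-s)(1-v(1+s))\ge0$, because $c(1+1/\sqrt2)=1$.

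*Case 2: a single score $v=z_i>c$, with $s=1/\sqrt2$.* If $p$ and $i$ lie in different halves, split $I$ to obtain $(1+v)/\sqrt2$. Otherwise use the score $1$. Then $g-s+vs^2=\frac12(1-1/\sqrt2)(1-v)\ge0$.

In the remaining cases $|I|\ge4$. We prove $g\ge1/(4v)$, which implies (5).

*Case 3: a single score $v=z_i>c$, with $s\le1/2$.* Proceed as in Case 2, but use a double score when $p$ lies in the other quarter of the half containing $i$. Then

$$g=\frac{1+v}{2\sqrt2}+\frac{c(1+v)}4+\frac14-v=\frac34-\frac v2 .$$

Hence $4vg-1=(1-v)(2v-1)\ge0$.

*Case 4: a double score $v=cu$, with $u=z_i+z_j\in(1,2]$.* If $p$ lies in the half containing neither $i$ nor $j$, split $I$ into that half and the other two quarters, with scores $1,z_i,z_j$. Otherwise let $p$ replace whichever of $i,j$ shares its quarter. Then

$$g=\frac12\Big(\frac1{\sqrt2}+\frac u2\Big)+\frac c2\Big(1+\frac u2\Big)-cu .$$

At $u=1$ we have $g>0.45>1/(4c)$. At $u=2$ we have $g>0.26>1/(8c)$. Since $g$ is affine and $1/(4cu)$ is convex, the inequality holds on $[1,2]$. ∎

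*Proof of Theorem 1.* Sort the entries as $a_1\le\dots\le a_d$. Let $m_n$ be the expectation of $M$ when $a_1,\dots,a_n$ occupy uniformly random distinct leaves and the other leaves hold zero. We prove by induction that $m_n^2\ge\kappa\sum_{i\le n}a_i^2$, starting from $m_0=0$.

To insert $a=a_n$, put it at a uniform leaf $p$ and move the previous occupant, if any, to a uniform vacant leaf. By symmetry, the new placement is uniform. It dominates $z^p$, where $z$ is the old placement. With $m=m_{n-1}$, we therefore have $m_n\ge m$, and Lemma 1 gives

$$m_n\ge m+a\sqrt\delta-m\delta\qquad\text{for every width }\delta .$$

If $a\ge\alpha m$, then $m_n^2\ge a^2\ge m^2+\kappa a^2$, because $\alpha^{-2}+\kappa<1$.

If $a\sqrt d<\alpha m/\sqrt2$, the $\ell_1$ bound on $M$ gives the claim directly:

$$\sum_{i\le n}a_i^2\le a\sum_{i\le n}a_i\le a\sqrt d\,m_n\le\frac{\alpha}{\sqrt2}\,m_n^2\le\frac{m_n^2}\kappa .$$

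Otherwise, some width $\delta$ places $r=a/(m\sqrt\delta)$ in $[\alpha/\sqrt2,\alpha]$. By (4),

$$m_n^2\ge m^2+2m^2\delta(r-1)\ge m^2+\kappa a^2 .$$

This completes the induction, and $\mathbb E_TN_T(x)\ge m_d$. The bound on $\mathcal J_T$ follows from Jensen's inequality. ∎

### A.2 Proof of Theorem 2 and Corollary 2

**Part (a).** Put $\eta=\varepsilon/6$. Describe a unit vector by its nonincreasing profile and an ordering $\pi$ of the channels, where $\pi(i)$ is the channel of rank $i$.

*Rounding the profile.* We use geometric rounding in the manner of Birgé [16]. Round the entries down to the levels $(1-\eta)^j$, stopping at the first level below $\eta/\sqrt d$ and sending smaller entries to zero. For each level, round the number of entries at or above it down to an element of $\{0\}\cup\{\lceil(1+\eta)^l\rceil:l\ge0\}$.

The resulting profile $y$ is dominated by the original one, and

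$$1\ge\|y\|^2\ge\frac{(1-\eta)^2(1-\eta^2)}{1+\eta}=(1-\eta)^3 .$$

The rounded counts form a monotone sequence of length $O(\eta^{-1}\log(d/\eta))$, drawn from $O(\eta^{-1}\log d)$ values. There are therefore $\exp(O(\eta^{-1}\log(d/\eta)))$ rounded profiles. By monotonicity of $N_T$, it suffices to treat these.

*Truncating the norm.* Fix $y$. If rank $i$ sits at leaf $p_i$, define

$$f(p)=\max_q\sum_iy_i\min\{\sqrt{q_{p_i}},\,y_i/\eta\},$$

where $q$ ranges over allocations to the leaves. For $t,u\ge0$ we have $t(u-t/\eta)_+\le\eta u^2/4$. Hence $f$ is at most the root value and at least the root value minus $\eta/4$. For uniform $p$, Theorem 1 gives $\mathbb Ef\ge\sqrt\kappa-2\eta$.

Following Maurey [17], reveal $p_1,p_2,\dots$ in order, and let $D_i(p_1,\dots,p_i)$ be the Doob martingale differences of $f$. The conditional laws given two values of $p_i$ can be coupled by swapping $p_i$ with a later position. Such a swap changes $f$ by at most $2y_i^2/\eta$. Thus $|D_i|\le2y_i^2/\eta$.

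*A union bound at each scale.* Draw $T_1,\dots,T_k$ independently. For $0\le s\le S$, put

$$Z_s=\sum_{j\le k}\ \sum_{2^s\le i<2^{s+1},\ i\le d}D_i\big(T_j\pi(1),\dots,T_j\pi(i)\big).$$

This is a sum of at most $k2^s$ martingale differences, each bounded by $2y_{2^s}^2/\eta$. Azuma's inequality gives

$$\Pr\big[Z_s<-\eta k2^sy_{2^s}^2\big]\le\exp(-\eta^4k2^s/8).$$

The variable $Z_s$ depends on $\pi$ only through fewer than $2^{s+1}$ initial entries, which have at most $d^{2^{s+1}}$ possibilities. Take a union bound over these, over $s$, and over the rounded profiles. If $C$ is large enough, the total failure probability is at most $1/2$.

Since $y$ is nonincreasing, $\sum_s2^sy_{2^s}^2\le2$. Outside the failure event, every unit vector $x$ therefore satisfies

$$\frac1k\sum_jN_{T_j}(x)\ge\mathbb Ef+\frac1k\sum_sZ_s\ge\sqrt\kappa-4\eta .$$

The right side is positive, and its square is at least $\kappa-\varepsilon$. ∎

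**Part (b).** We use convex concentration [18, Theorem 6.10]. If $x$ has independent entries in $[0,B]$ and $f$ is convex and $1$-Lipschitz, then

$$\Pr[f(x)>\mathbb Ef(x)+t]\le e^{-t^2/(2B^2)}\qquad(t>0).\tag{6}$$

For a random variable $0<X\le B$, let $X_n$ be $2^{-n/2}$ times the root value on $2^n$ independent copies of $X$. Then $X_n\le B$. Since $(A+A')/\sqrt2\le F(A,A')\le\sqrt{A^2+A'^2}$, the sequence $\mathbb EX_n$ is nondecreasing and $\mathbb EX_n^2$ is nonincreasing.

By (6), $\mathbb E|X_n-\mathbb EX_n|=2\,\mathbb E(X_n-\mathbb EX_n)_+\to0$. Hence $X_n$ converges in $L^2$ to a constant $m(X)$, and

$$\kappa\,\mathbb EX^2\le m(X)^2\le\mathbb EX_n^2\qquad\text{for all }n.\tag{7}$$

The first inequality follows from Theorem 1, exchangeability, and the law of large numbers.

**Lemma 2 (Hard distribution).** *For every $\eta>0$, some bounded positive $X$ has $\mathbb EX^2=1$ and $m(X)^2\le\kappa+\eta$.*

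*Proof.* Choose an integer $L\ge1$, and then $\tau\in(0,1)$, such that

$$2^{1-L}+18\cdot4^L\tau<\alpha^2\eta/2.$$

Given $X\le B$ with $m=m(X)$, define $X'$ by replacing $X$, independently with probability $\tau2^{-n}$, by a spike of size $\alpha m2^{n/2}$. As $n\to\infty$,

$$\mathbb EX'^2-\mathbb EX^2\to\tau\alpha^2m^2 .$$

Consider a tree of height $n+L$, and let $K$ be its number of spikes. With $\lambda=2^L\tau$, we have $\Pr[K=1]\le\lambda$ and $\mathbb EK(K-1)\le\lambda^2$.

*No spike.* On $K=0$, we have $X'_{n+L}=X_{n+L}\to m$.

*One spike.* On $K=1$, the sibling met by the spike at height $h<n$ has the law of $2^{h/2}X_h$. With probability tending to one, all these siblings are at most $m2^{n/2}$. This is automatic when $B2^{(h-n)/2}\le m$, and it follows from $X_h\to m$ for the boundedly many other heights. On this event the spike reaches height $n$ unchanged.

After division by $2^{n/2}$, the values at height $n$ thus tend to $\alpha m,m,\dots,m$. Values in $[m,\alpha m]$ are averaged at every later level. By continuity, $X'_{n+L}\to m(1+\sqrt2\,2^{-L})$ in probability. This variable is bounded by $B+\alpha m$, so its second moment also converges.

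*Several spikes.* On $K\ge2$, the triangle inequality gives $X'_{n+L}\le X_{n+L}+K\alpha m$. For large $n$, its second moment given $K$ is at most $9K^2m^2\le18K(K-1)m^2$.

Combining the three cases,

$$\limsup_{n\to\infty}\mathbb E(X'_{n+L})^2\le m^2+\tau m^2\big(2\sqrt2+2^{1-L}+18\cdot4^L\tau\big).$$

Recall that $2\sqrt2=\kappa\alpha^2$. By (7), a sufficiently large $n$ gives

$$m(X')^2-m(X)^2\le(\kappa+\eta/2)(\mathbb EX'^2-\mathbb EX^2),\qquad \mathbb EX'^2\ge(1+\kappa\tau)\,\mathbb EX^2 .$$

Iterate from $X=1$. The quantity $m(X)^2-(\kappa+\eta/2)\mathbb EX^2$ stays at most $1$, while $\mathbb EX^2$ grows geometrically. After finitely many steps, $m(X)^2\le(\kappa+\eta)\mathbb EX^2$. Rescaling completes the proof. ∎

Let $x$ have independent entries with this law, bounded by $B$. Every layout has $\mathbb EN_T(x)\le\sqrt{(\kappa+\eta)d}$. Fix any menu of size $k\le\exp(\eta^2d/(4B^2))$. By (6) and a union bound, with probability at least $1-\exp(-\eta^2d/(4B^2))$,

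$$\max_jN_{T_j}(x)\le(\sqrt{\kappa+\eta}+\eta)\sqrt d .$$

Also, $\|x\|^2/d\to1$ in probability. Taking $\eta$ small proves (b). The case $k=1$ proves the second claim of Corollary 2, since flattened fractions are at most $1$. ∎

### A.3 Proof of Theorem 3

**Lower bound.** Put $\eta=d^{-4/k}/64$. A *request list* consists of distinct channels $i_1,\dots,i_n$ and cell widths $\delta_1\ge\dots\ge\delta_n$ with $\sum_l\delta_l\le\eta$. In a given layout, item $l$ requests the cell of width $\delta_l$ containing its channel. It is *blocked* if its leaf lies in a cell requested by an earlier item. The cells of unblocked items are disjoint, because the widths are nonincreasing.

In a random layout, an item is blocked with probability at most $\eta$, conditional on the earlier positions. Indeed, the earlier cells cover at most $\eta d$ leaves, including all occupied ones.

For $k$ independent layouts, the probability that at least half of the $nk$ item–layout pairs are blocked is therefore at most

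$$2^{nk}\eta^{nk/2}\le4^{-n}d^{-2n}.$$

There are at most $d^{2n}$ lists of length $n$, and $\sum_{n\ge1}4^{-n}<1$. Hence some menu blocks fewer than half of the pairs of every nonempty list. Fix such a menu.

Let $\|x\|=1$, and call $i$ *heavy* if $\eta x_i^2\ge1/d$. If the other entries hold at least half of the squared norm, every layout has $N_T(x)\ge\|x\|_1/\sqrt d\ge\sqrt\eta/2$.

Otherwise, list the heavy channels in decreasing order of $x_i$, and give channel $i$ the width in $(\eta x_i^2/2,\eta x_i^2]$. Let $u_l$ be the fraction of layouts in which item $l$ is unblocked. Every prefix is a request list, so $\sum_{l\le n}(u_l-\frac12)\ge0$ for every $n$. Summation by parts gives

$$\sum_lu_lx_{i_l}^2\ge\frac12\sum_lx_{i_l}^2\ge\frac14 .$$

In some layout, the unblocked items thus hold squared norm at least $1/4$. By (3), that layout has $N_T(x)\ge\frac14\sqrt{\eta/2}$. In both cases $N_T(x)^2\ge\eta/32=2^{-11}d^{-4/k}$.

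**Upper bound.** Fix $k$ rooted binary trees of arbitrary shapes on the channels. A *region* of a tree is a set $C\setminus D$, where $C$ is a cell and $D$ is empty or a proper subcell.

*Step 1: separating two sets.* Let $A,B$ be subsets of a region $U=C\setminus D$, possibly overlapping, with $|B|\ge2$. We claim that there are disjoint regions $U',U''\subseteq U$ with

$$|A\cap U'|\ge|A|/9,\qquad|B\cap U''|\ge|B|/9 .$$

Descend from $C$, always taking the child containing more of $B$, until reaching a cell $E$ with $|B|/3\le|B\cap E|\le2|B|/3$. Both $U\cap E$ and $U\setminus E$ are unions of at most three regions:

- If $D\subseteq E$, they are $E\setminus D$ and $C\setminus E$.
- Otherwise $D$ and $E$ are disjoint. Let $W$ be the smallest cell containing both, with children $W_1\supseteq D$ and $W_2\supseteq E$. The two sets are $E$ and $(C\setminus W)\cup(W_1\setminus D)\cup(W_2\setminus E)$.

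One of the two sets contains at least half of $A$, and the other contains at least a third of $B$. Choosing the best region in each proves the claim.

*Step 2: separating in all trees.* Put $\Lambda=9^{136k}$, and let $|P|\ge\Lambda n$ with $n\ge1$. Start with $B_0=P$. In each tree, let $U_0$ be the set of all channels.

For $l=1,\dots,136$, set $A=B=B_{l-1}$ and visit the trees in turn. In each tree, apply Step 1 inside its region $U_{l-1}$, replace $A,B$ by $A\cap U'$ and $B\cap U''$, and set $U_l=U''$. Call the final sets $A_l$ and $B_l$. Before every split we have $|B|\ge9n$, so Step 1 applies.

This gives disjoint sets $A_1,\dots,A_{136}\subseteq P$, each of size at least $n$. In every tree the regions $U_l$ are nested, and $A_l$ lies in a region contained in $U_{l-1}\setminus U_l$.

*Step 3: bounding the root.* Fix one of the trees $T$ and an allocation $q$. The mass of a cell is zero or a power of two. Hence a region $U=C\setminus D$ has either $q(U)=0$ or $q(U)\ge q(C)/2$. If $q(C)>0$, the normalized restriction of $q$ to $C$ is again an allocation. So any $z$ supported in $U$ satisfies

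$$\sum_iz_i\sqrt{q_i}\le\sqrt{2q(U)}\,N_T(z).\tag{8}$$

Every region has its mass in the countable set

$$\mathcal V=\{0\}\cup\{2^{-a}-2^{-b}:0\le a<b\le\infty\}.$$

The complement of $\mathcal V$ in $[0,1]$ consists of one gap of length $2^{-b-1}$ for each pair of integers $0\le a<b$. The differences $q(U_{l-1})-q(U_l)$ are the total lengths of disjoint families of gaps. Subadditivity of the square root gives

$$\sum_l\sqrt{q(U_{l-1})-q(U_l)}\le\sum_{a\ge0}\sum_{b>a}2^{-(b+1)/2}=\alpha^2 .$$

Together with (2) and (8), this shows that every $x$ supported on $\bigcup_lA_l$ satisfies

$$N_T(x)^2\le2\alpha^4\max_lN_T(x_{A_l})^2\le68\max_lN_T(x_{A_l})^2 .$$

*Step 4: iterating.* By induction on $h$, every set of at least $\Lambda^h$ channels contains a set $Z$ with $|Z|=136^h$ and $N_T(\mathbf 1_Z)^2\le68^h$ in all $k$ trees. The case $h=0$ is a single channel. For the inductive step, apply the hypothesis inside each $A_l$ and take the union.

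Take $h=\lfloor\log d/\log\Lambda\rfloor$. Since $\log_2\Lambda<432k$, the flattened fraction of $\mathbf 1_Z$ is at most $2^{-h}\le2d^{-1/(432k)}$. ∎

### A.4 Proof of Theorem 4

A *width vector* has entries $q_i\in\{0,1/d,2/d,4/d,\dots,1\}$ with $\sum_iq_i\le1$. Its *value* is $\sum_ix_i\sqrt{q_i}$. Every allocation is a width vector.

Conversely, given a width vector, arrange cells of its positive widths from left to right in decreasing order of width. Put each corresponding channel in its cell, and place the other channels on the remaining leaves. By (3), this layout has root magnitude at least the value. The integers $dq_i$ sum to at most $d$, so at most $\binom{2d}{d}\le4^d$ layouts arise. They form our menu.

**Upper bound.** Let $\delta=2^{-\lfloor S/2\rfloor}$ and $\theta=(1-\kappa)/\sqrt2$. Take $\lfloor\theta/\delta\rfloor$ entries equal to $\alpha\sqrt\delta$ and all others equal to $1/\sqrt d$.

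Over the allowed widths, $x_i\sqrt{q_i}-q_i$ is at most $0$ for a small entry. For a large entry it is at most $\sqrt2\,\delta$, attained at widths $\delta$ and $2\delta$. Every value is therefore at most $1+\sqrt2\,\theta=2-\kappa$. Meanwhile $\|x\|^2\to1+\alpha^2\theta=(2-\kappa)/\kappa$. Hence $\limsup\Gamma(d,d!)\le\kappa_\star$.

**Lower bound.** We prove two statements for $x\ne0$. The first is needed for the second.

- With total width at most $\beta=1/2$, a value of at least $\sqrt{\kappa/2}\,\|x\|$ is attainable.
- With total width at most $\beta=1$, a value of at least $\sqrt{\kappa_\star}\,\|x\|$ is attainable.

*Greedy phase.* Start from $q=0$. Channel $i$ can move from width $0$ to $1/d$ with priority $x_i\sqrt d$. It can move from width $w\in[1/d,1/2]$ to $2w$ with priority $x_i/(\alpha\sqrt w)$. A priority is the value gained per unit of added width.

Perform moves in decreasing order of priority. Stop just before the first move that would bring the total width to $\beta$ or more, and rescale $x$ so that this *pending* move has priority $1$. Let $\delta$ be the width it adds, and set

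$$\Delta=\beta-\sum_iq_i>0,\qquad\Delta'=\delta-\Delta\ge0 .$$

Both are multiples of $1/d$. With $r_i=x_i\sqrt d$, classify the channels and define $e_i\in[0,1]$ as follows.

| Class | Condition | Consequence | $e_i$ |
|---|---|---|---|
| low | $q_i=0$ | $r_i\le1$ | $1-r_i$ |
| middle | $q_i=1/d$ and $r_i<\alpha/\sqrt2$ | $r_i\ge1$ | $r_i-1$ |
| high | otherwise | $\alpha/\sqrt2\le x_i/\sqrt{q_i}\le\alpha$ | $1$ |

Define the slacks $s_i=x_i\sqrt{q_i}-q_i-\frac\kappa2(x_i^2-1/d)$, and put $\sigma=\sum_is_i$. Direct substitution, with (4) for high channels, gives

$$ds_i\ge\tfrac\kappa2e_i(2-e_i)\quad\text{(low or high)},\qquad ds_i\ge e_i/3\quad\text{(middle)}.\tag{9}$$

Let $V=\beta-\frac\kappa2+\frac\kappa2\|x\|^2$. The current value is $V+\sigma-\Delta$, and the pending move would raise it to $V+\sigma+\Delta'$. Define the *loss* of a width vector as $V+\sigma$ minus its value. By the AM–GM inequality, it suffices to achieve

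$$\text{loss}\le\sigma+\tfrac14-\tfrac\kappa2\quad(\beta=\tfrac12),\qquad\qquad\text{loss}\le\sigma\quad(\beta=1).\tag{10}$$

*Dropping and filling.* Let $\omega$ be the fraction of channels that are middle. If $\Delta'>0$, then $\delta\ge2/d$, so the pending move doubles a high channel of width $\delta\le\beta/2$.

If $\Delta'\le\omega/3$, make the move and give width zero to the $\Delta'd$ middle channels with smallest $e_i$. The loss is the sum of their $e_i/d$, which is at most $\sigma$ by (9). We may therefore assume $\Delta'>\omega/3$.

Define the *fill* as follows. Skip the pending move, select the $\Delta d$ non-middle channels with smallest $e_i$, and give width $1/d$ to the low ones among them. There are enough channels because $\Delta\le1-\omega$. The loss is the sum of $e_i/d$ over the selected channels. If $\bar e$ is the average of $e_i$ over the non-middle channels, then (9) gives

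$$\text{loss}-\sigma\le\big(\Delta-\tfrac\kappa2(1-\omega)\big)\,\bar e.\tag{11}$$

*Case $\delta\le1/4$.* Here $\Delta<\frac14-\frac\omega3\le\frac14(1-\omega)$. By (11), the fill meets (10) when $\beta=1/2$. Since $\delta\le\beta/2$, this completes the proof of the first statement.

Now let $\beta=1$. By (11), we may assume $\Delta>\frac\kappa2(1-\omega)$. Then $\Delta'<\frac14-\frac\kappa2+\frac{3\kappa}2\Delta'$, so $\Delta'<0.028$ and $\omega<0.084$.

Suppose all selected channels have $e_i\le1/2$. Put $e_i'=\min\{e_i,1/2\}$. By (9), $ds_i\ge e_i'/4$ for every non-middle channel. The selected channels are at most a quarter of these and have the smallest $e_i'$. The fill therefore has loss at most $\sigma$.

Otherwise, all unselected non-middle channels have $e_i>1/2$. Then (9) gives $\sigma\ge\frac34(1-\omega)\frac{3\kappa}8>0.12$. Make the pending move and sort the positive widths in decreasing order. They are powers of two, so some prefix sums to exactly $1$. Discard the rest, whose total width is $\Delta'$. Their value is at most $\alpha\Delta'$, so the loss is at most $\sqrt2\,\Delta'<0.04<\sigma$.

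*Case $\delta=1/2$, $\beta=1$.* The pending channel has entry $a=\alpha/\sqrt2$. Let $b$ be the norm of the other entries.

If $b\le0.6a$, give the whole width to the pending channel. This suffices because $1/1.36>\kappa_\star$.

If $0.6a\le b\le\sqrt2$, give it width $1/2$ and apply the first statement to $x$ with this entry zeroed. The value is at least $a/\sqrt2+\sqrt{\kappa/2}\,b$. With $\rho=b/a$, we need

$$1/\sqrt2+\sqrt{\kappa/2}\,\rho\ge\sqrt{\kappa_\star(1+\rho^2)}\qquad\text{for }0.6\le\rho\le2/\alpha .$$

At $\rho=0.6$, the left side exceeds $1$ and the right side is below $1$. At $\rho=2/\alpha$, the left side exceeds $1.115$ and the right side is below $1.114$. The left side is affine and the right side is convex, so the inequality holds in between.

If $b>\sqrt2$, use the fill. Let $h$ be the total width of the high channels other than the pending one. Then $\Delta=\frac12-h-\omega$. The table gives $b^2\le\alpha^2(h+\omega/2)+1-\bar e$, where we used $r_i^2\le1-e_i$ for low channels. Since $1-\kappa=3/\alpha^2$,

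$$\Delta-\frac\kappa2(1-\omega)\le\frac3{2\alpha^2}-\Big(h+\frac\omega2\Big)\le\frac{1/2-\bar e}{\alpha^2}.$$

By (11), the value is at least $V-1/(16\alpha^2)>V-0.011$. On the other hand, $\|x\|^2>2+\alpha^2/2$, so

$$V-\sqrt{\kappa_\star}\,\|x\|=\Big(\sqrt{\kappa/2}\,\|x\|-\sqrt{1-\kappa/2}\Big)^2>0.04 .$$

This proves the second statement.

**Running time.** Each move adds width at least $1/d$, so a greedy phase makes at most $d$ moves and takes $O(d\log d)$ operations with a heap. The construction uses at most two such phases and a constant number of sorts. ∎
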